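# The Exact Exponent of Oracle Complexity for Nonconvex and Nonsmooth Composite Optimization with Small Bounded Oracle Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sum of a convex function, given by an oracle with error at most $\sigma$, and a $\rho$-weakly convex function, given by an exact first-order oracle. Both are $L$-Lipschitz on $\mathbb R^n$. Let $Q$ be the number of oracle calls that a randomized method needs to find a $(\delta,\varepsilon)$-Goldstein stationary point. We prove that
$$\ln Q\sim \frac{n}{8\delta^2\varepsilon^2}\Big(\sigma-\frac{\varepsilon^2}{2\rho}\Big)^2 .$$
This holds when $\varepsilon$ is small compared with $L$ and with the initial gap divided by $\delta$, $\sigma$ is small compared with $\delta\varepsilon^3/L^2$, the ratio $2\rho\sigma/\varepsilon^2$ stays above a constant greater than one, and the exponent dominates the logarithms of the parameters. For such small $\varepsilon$ and $\sigma$, the cost changes from polynomial to exponential in $n$ at the accuracy $\sqrt{2\rho\sigma}$. Without weak convexity, and with the other parameters fixed, the largest error tolerated at polynomial cost has order $\delta\varepsilon\sqrt{(\ln n)/n}$. The method attaining the exponent is given the problem parameters. It economizes on oracle calls, not on arithmetic.

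**Keywords:** nonconvex and nonsmooth; inexact oracles; oracle complexity; Goldstein stationarity; weak convexity

## 1. Introduction

The problem treated in this paper is
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+h(x),\tag{1}$$
where $f$ is convex and is evaluated with a bounded error $\sigma$, while $h$ is nonconvex and is evaluated exactly. Such errors occur when $f$ is the value of a subproblem that is solved approximately, as in Lagrangian relaxation.

For convex problems, bundle methods reach the optimal value up to the oracle error [2,3]. For nonconvex problems, the convexification technique of [4] has been combined with inexact information in [1,5]. Problem (1) is the model of Wang, Pang, Wu and Zhang [1]. Suppose that $h+\frac\rho2\|\cdot\|^2$ is convex and that their convexification parameter settles at $\rho$. Their convergence theorems then give a point $\bar x$ with
$$\psi(\bar x)\le\psi(z)+\tfrac\rho2\|z-\bar x\|^2+\sigma\quad\text{for all }z.\tag{2}$$
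This excludes descent from $\bar x$ at a rate above $\sqrt{2\rho\sigma}$ over the distance $\sqrt{2\sigma/\rho}$. The guarantee deteriorates as $\rho$ grows. It says nothing when $h$ has concave kinks, as in the DC problems tested in [1], where the effect of noise on accuracy is examined numerically. We ask what accuracy *any* method can reach with a given number of calls.

With exact data, randomized methods find stationary points in the sense of Goldstein [6] at a cost independent of $n$ and $\rho$ [7–9]. Matching lower bounds appear in [10], and in [11] for weakly convex functions. Exact function values alone suffice at the price of a factor $n$ [12]. Exponential lower bounds are known for deterministic methods [13,14] and for a stronger notion of stationarity [15].

With inexact data, the transfer theorem of [16] preserves guarantees on objective values, with a loss linear in the number of iterations. The results closest to ours concern convex minimization from corrupted values [17,18]. They locate the tolerable error up to logarithmic factors, and the smoothing estimate in [18] already exhibits the scale $\delta\varepsilon/\sqrt n$. We know of no earlier determination of the complexity exponent for (1), even up to a constant factor.

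Write $Q$ for the randomized complexity, $\Delta$ for the bound on the initial gap, and
$$\mathcal E(\varepsilon):=\frac{n}{8\delta^2\varepsilon^2}\Big(\sigma-\frac{\varepsilon^2}{2\rho}\Big)_+^2 .\tag{3}$$
For each fixed $\eta\in(0,1/2]$, the results are the following.

- If $\varepsilon\le L$ and $\sigma L^2/(\delta\varepsilon^3)$ is small, then $\ln Q\le\mathcal E((1-\eta)\varepsilon)$ up to explicit correction terms (Theorem 1).
- If $L/\varepsilon$ and $\Delta/(\delta\varepsilon)$ are large and $\sigma/(\delta\varepsilon)$ is small, then $Q\ge\frac13e^{\mathcal E((1+\eta)\varepsilon)}-1$ (Theorem 4).
- Under the latter conditions, accuracies slightly above $\sqrt{2\rho\sigma}$ have polynomial cost, and those slightly below it have exponential cost (Corollary 2). So the accuracy implied by (2) is optimal among subexponential methods, including its constant.
- If $\sigma\sqrt n/(\delta\varepsilon)$ is small, $\varepsilon\le L$ and $n\ge2\ln(132L/\varepsilon)$, then the number of calls can be made independent of $n$ and $\rho$, with polynomial arithmetic (Theorem 3).

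Hiding a random direction in a cone follows [15,17], and importance weights are standard in bandit optimization [19]. The main new device is the random path of Section 3, which makes the constants in the two bounds agree.

Section 2 fixes the model. Section 3 presents the method, and Section 4 proves the upper bounds. Section 5 contains the lower bound and its consequences. Section 6 concludes.

## 2. Preliminaries

### 2.1. Stationarity

We write $B(x,r)$ for a closed Euclidean ball and $\partial$ for the Clarke subdifferential.

**Definition 1.** Let $\partial_\delta\psi(x):=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial\psi(y)$. The point $x$ is $(\delta,\varepsilon)$-*stationary*, or simply stationary, if $\partial_\delta\psi(x)$ contains a vector of norm at most $\varepsilon$.

The set $\partial_\delta\psi(x)$ is compact and convex. Hence $x$ is not stationary exactly when some unit vector $u$ satisfies $\langle g,u\rangle<-\varepsilon$ for all $g\in\partial_\delta\psi(x)$. We call such a $u$ a *descent direction*. By the mean value theorem, it satisfies
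$$\psi(y+\lambda u)\le\psi(y)-\lambda\varepsilon\quad\text{if }\lambda\ge0\text{ and }y,\ y+\lambda u\in B(x,\delta).\tag{4}$$

We use two standard facts. For $\omega\le1$, the unit sphere has an $\omega$-net with at most $(3/\omega)^n$ points. If $Y$ is uniform on the sphere of radius $r$ and $u$ is a unit vector, then [20, Lemma 2.2]
$$\Pr\{\langle Y,u\rangle>\kappa r\}\le e^{-n\kappa^2/2}\qquad(\kappa\ge0).\tag{5}$$
By conditioning on the radius, (5) also holds for the ball.

### 2.2. Inexact Information and Oracle Complexity

An *instance* consists of $L$-Lipschitz functions $f,h:\mathbb R^n\to\mathbb R$ such that $f$ and $h+\frac\rho2\|\cdot\|^2$ are convex and $\psi(0)-\inf\psi\le\Delta$. Here $\rho\in(0,\infty]$, and $\rho=\infty$ means that $h$ is only Lipschitz.

A *call* at $y$ returns $h(y)$ and an element of $\partial h(y)$, which is the gradient when that exists. It also returns a pair $(f_y,g_y)$ with
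$$f_y\ge f(y)-\sigma,\qquad f(z)\ge f_y+\langle g_y,z-y\rangle\quad\text{for all }z,\tag{6}$$
where $\sigma>0$. This forces $\|g_y\|\le L$. The oracle of [1] allows an error in each inequality. Adding a constant to $f$ reduces it to (6), with $\sigma$ the sum of the two error bounds. Before each call, the oracle may choose any measurable rule for answering, depending on the earlier calls.

Put $G:=2L$. Let $v(y)$ be the sum of the two returned values and $g(y)$ the sum of the two returned vectors. Then $\|g(y)\|\le G$ and
$$\psi(y)-\sigma\le v(y)\le\psi(y),\qquad \psi(z)\ge v(y)+\langle g(y),z-y\rangle-\tfrac\rho2\|z-y\|^2 .\tag{7}$$
For $\rho=\infty$ we use the last inequality only with $z=y$.

**Definition 2.** The complexity $Q$ is the least number of calls with which a randomized method, given $n,L,\Delta,\rho,\sigma,\delta,\varepsilon$, returns a stationary point with probability at least $2/3$ for every instance and every oracle.

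Clearly $Q$ is nondecreasing in $\sigma$ and in $\rho$. Throughout, $\eta\in(0,1/2]$, the letter $C$ denotes absolute constants, and
$$\mathcal E_\pm:=\mathcal E((1\pm\eta)\varepsilon),\qquad P:=\frac{nL(\Delta+L\delta)}{\eta\varepsilon\sigma}.$$

## 3. Algorithm

We first explain where (3) comes from. About $\exp(nt^2/2\delta^2)$ random calls in a ball of radius $\delta$ observe every direction over an interval $[-t,t]$. Inequality (7) extends the observation by a further length $a$, at the price $\rho a^2/2$. A slope $-\varepsilon$ should therefore be detectable when $\varepsilon(2t+a)>\sigma+\rho a^2/2$. The best choice, $a=\varepsilon/\rho$, gives (3).

The difficulty is that a direction can pass this test merely because $\psi$ is large behind the current point. We therefore test directions along a path on which such gains cancel.

**Assumption 1.** $\varepsilon\le L$ and $\sigma\le2^{-21}\eta^3\delta\varepsilon^3/L^2$.

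This assumption is in force for the whole section. Set
$$\varepsilon_1=(1-\tfrac\eta2)\varepsilon,\quad a=\min\Big\{\frac{\varepsilon_1}{\rho},\frac{2\sigma}{\varepsilon_1}\Big\},\quad t=\frac{\sigma}{2\varepsilon_1}-\frac a4,\quad d=2t+a,$$
$$\omega=\frac{\eta\varepsilon}{16G},\quad \beta=Gd\omega,\quad J=\lceil64/\omega^2\rceil,\quad r=(1-\tfrac\eta2)\delta .$$
Then $t\ge0$, $(\varepsilon-\varepsilon_1)d=8\beta$, and $\rho a^2\le\varepsilon_1a$ for finite $\rho$. Since $J\le2^{17}L^2/(\eta\varepsilon)^2$, we also have
$$\sigma+\tfrac12\varepsilon_1a=\varepsilon_1d,\qquad \sigma\le\varepsilon d\le4\sigma,\qquad r+2Jd\le\delta.\tag{8}$$
Let $Y$ be uniform on $B(0,r)$ and put $\Psi(x):=\mathbb E\,\psi(x+Y)$. This function is $G$-Lipschitz, and $\Psi(0)-\inf\Psi\le\Delta+G\delta$.

**The path.** The method keeps a center $x$ and a finite set $U$ of unit vectors, the candidates for a descent direction. Let $m$ be the mean of $U$. Draw $u_1,\dots,u_J$ independently and uniformly from $U$, and put $w_i=u_i-m$ and
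$$p_k=x+kd\,m+t\sum_{i\le k}w_i-t\sum_{i>k}w_i,\qquad k=0,\dots,J.\tag{9}$$
Each step changes the sign of one $w_i$. We have
$$p_k+aw_k=p_{k-1}+d\,u_k\quad(k\ge1),\qquad \|p_k-x\|\le(k+J)d.\tag{10}$$
Let $j$ be uniform on $\{1,\dots,J\}$, with $j$, $Y$ and the $u_i$ independent. For an answering rule $(v,g)$, the *score* of $u\in U$ is
$$S(u):=\mathbb E\big[v(p_j+Y)+a\langle g(p_j+Y),w_j\rangle-v(p_{j-1}+Y)\,\big|\,u_j=u\big]+\tfrac12\varepsilon_1a\,(1-\|u-m\|^2).\tag{11}$$

**The samples.** The points $c^+=p_j-tu_j$ and $c^-=p_{j-1}+tu_j$ do not depend on $u_j$. This allows one call to serve all candidates. Put
$$H=2G\delta,\quad b=\sqrt{2\ln(2H/\beta)},\quad r_1^2=r^2+t^2+\frac{2trb}{\sqrt n},\quad M=(r_1/r)^n.\tag{12}$$
Let $v_0$ be a value of $v$ returned at $x$. To take one *sample*, draw fresh $j,u_1,\dots,u_J$, a fair sign, and a point $Z$ uniform on $B(0,r_1)$. Call the oracle at $c^\pm+Z$, according to the sign. From the answer $(v,g)$ form, for every $u\in U$,
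$$X(u)=\begin{cases}2M\,\mathbf 1\{\|Z-tu\|\le r\}\,\big(v-v_0+a\langle g,u-m\rangle\big)&\text{for the sign }+,\\[2pt] 2M\,\mathbf 1\{\|Z+tu\|\le r\}\,(v_0-v)&\text{for the sign }-.\end{cases}$$
Finally, set
$$K_0=\Big\lceil\frac{8n}\omega\ln\frac3\omega\Big\rceil,\qquad K=\Big\lceil1+\frac{\Delta+G\delta}\sigma\Big\rceil K_0,\qquad q=\frac{\omega}{30K},\qquad N=\Big\lceil\frac{4MH^2}{q\beta^2}\Big\rceil .$$

---

**Algorithm 1** (Direction elimination with inexact information)

**Step 0 (Initialization).** Fix an $\omega$-net $U_0$ of the unit sphere with $|U_0|\le(3/\omega)^n$. Set $x=0$ and $U=U_0$.

**Step 1 (Stopping criterion).** If $U$ is empty, or $K$ iterations have been made, return $x$.

**Step 2 (Descent test).** Compute $m$. Average $v(x+Jdm+Y)-v(x+Y)$ over $N$ independent draws of $Y$. If the average is at most $-3\sigma$, make a serious step: set $x:=x+Jdm$ and $U:=U_0$, and go to Step 1.

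**Step 3 (Null step).** Obtain $v_0$ and take $N$ samples. Let $\hat S(u)$ be the average of $X(u)$ plus the last term of (11). Delete from $U$ every $u$ with $\hat S(u)\ge-4\beta$, and go to Step 1.

---

**Remark 1.** The algorithm uses only (7). For $\rho=\infty$ we have $a=0$, and it uses only function values. Maintaining $U$ takes arithmetic exponential in $n$.

The next two lemmas show that a descent direction has a low score, while at a null step the average candidate does not.

**Lemma 1.** *For every answering rule and every $u\in U$, we have $S(u)\le2\beta/\omega$. If $u$ is within $\omega$ of a descent direction at $x$, then $S(u)\le-7\beta$.*

**Proof.** Condition on $u_j=u$ and put $y=p_{j-1}+Y$. By (10), $p_j+Y+aw_j=y+du$. Thus (7) gives
$$v(p_j+Y)+a\langle g(p_j+Y),w_j\rangle\le\psi(y+du)+\tfrac12\varepsilon_1a\|u-m\|^2,\qquad -v(y)\le\sigma-\psi(y).$$
By (8), it follows that
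$$S(u)\le\mathbb E[\psi(y+du)-\psi(y)\mid u_j=u]+\varepsilon_1d.$$
The right side is at most $2Gd=2\beta/\omega$. By (8) and (10), $B(y,d)\subset B(x,\delta)$. So in the second case, (4) gives $S(u)\le-\varepsilon d+Gd\omega+\varepsilon_1d=-7\beta$. $\square$

**Lemma 2.** *If $\Psi(x+Jdm)-\Psi(x)\ge-5\sigma$, then for every answering rule the average of $S$ over $U$ is at least $-\beta$.*

**Proof.** Averaging over $U$ removes the conditioning in (11). The $w_i$ are independent and centered, with $\mathbb E\|w_i\|^2=1-\|m\|^2\le1$. Hence the last term of (11) has a nonnegative average, and $\mathbb E\|w_1+\dots+w_k\|\le\sqrt k$.

The values telescope, together with their errors:
$$\mathbb E[v(p_j+Y)-v(p_{j-1}+Y)]=\frac{\mathbb E[v(p_J+Y)-v(p_0+Y)]}J\ge\frac{\mathbb E[\Psi(p_J)-\Psi(p_0)]-\sigma}{J}.$$
Since $p_0=x-t\sum_iw_i$ and $p_J=x+Jdm+t\sum_iw_i$, the right side is at least $-6\sigma/J-2Gt/\sqrt J$.

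For fixed $k$, the point $p_k$ is symmetric in $w_1,\dots,w_k$. Therefore
$$\mathbb E\langle g(p_k+Y),w_k\rangle=\mathbb E\Big\langle g(p_k+Y),\frac1k\sum_{i\le k}w_i\Big\rangle\ge-\frac G{\sqrt k}.$$
The average of this bound over $k$ is at least $-2G/\sqrt J$. Using $\sigma\le Gd$ and $t+a\le d$, the average score is at least
$$-\frac{6\sigma}J-\frac{2G(t+a)}{\sqrt J}\ge-\frac{8Gd}{\sqrt J}\ge-\beta.\qquad\square\tag{13}$$

During a null step the oracle may change its rule. Let $S_i$ be the score under the rule in force at sample $i$, and let $\bar S=\frac1N\sum_iS_i$. Lemmas 1 and 2 hold for each $S_i$, and hence for $\bar S$.

**Lemma 3.** *Given the history before the samples of a null step, each $u\in U$ satisfies $\Pr\{|\hat S(u)-\bar S(u)|>2\beta\}\le q$.*

**Proof.** Condition on the history before sample $i$, which fixes the rule. For a locally bounded measurable function $A$,
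$$\mathbb E\big[M\mathbf 1\{\|Z\mp tu\|\le r\}A(Z)\big]=\mathbb E\big[A(Y\pm tu)\mathbf 1\{\|Y\pm tu\|\le r_1\}\big].\tag{14}$$
If $\|Y\pm tu\|>r_1$, then $\pm\langle Y,u\rangle>rb/\sqrt n$. By (5), this has probability at most $e^{-b^2/2}=\beta/(2H)$.

The points $c^++tu+Y$ and $c^--tu+Y$ are $p_j+Y$ and $p_{j-1}+Y$ with $u_j$ replaced by $u$. They lie in $B(x,\delta)$. There the last factor of $X(u)$ has absolute value at most $G\delta+\sigma+2aG\le H$. Apply (14) to both signs. If the indicators on the right are dropped, $v_0$ cancels and we obtain the expectation in (11). So the conditional mean of $X(u)$ is within $\beta$ of that expectation.

The indicator in $X(u)$ is nonzero with probability at most $1/M$, so the conditional second moment is at most $4MH^2$. The centered samples are martingale differences. By Chebyshev's inequality, their average exceeds $\beta$ in absolute value with probability at most $4MH^2/(N\beta^2)\le q$. $\square$

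## 4. Convergence Theory

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns a stationary point with probability at least $2/3$, and*
$$Q\le P^C\exp\Big(\mathcal E_-+C\sqrt{\mathcal E_-\ln P}\Big).$$

**Proof.** For each nonstationary center, mark one point of $U_0$ within $\omega$ of a descent direction. Call a candidate *misjudged* if $|\hat S(u)-\bar S(u)|>2\beta$. In one iteration there are three bad events.

1. The average in Step 2 differs from $\Psi(x+Jdm)-\Psi(x)$ by more than $2\sigma$. Each term is within $\sigma$ of the corresponding difference of true values. Those differences are independent and bounded by $H$. Since $\beta\le\sigma$, this event has probability at most $H^2/(N\sigma^2)\le q$.
2. The marked candidate is misjudged. By Lemma 3, this has probability at most $q$.
3. More than a fraction $\omega/8$ of $U$ is misjudged. By Lemma 3 and Markov's inequality, this has probability at most $8q/\omega$.

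With probability at least $1-10Kq/\omega=2/3$, no bad event ever occurs. Assume this.

Each serious step decreases $\Psi$ by at least $\sigma$, so there are at most $(\Delta+G\delta)/\sigma$ serious steps.

At a null step, Lemma 2 applies. Let $\pi$ be the fraction of candidates with $\bar S\ge-2\beta$. By Lemmas 1 and 2,
$$-\beta\le2\pi\beta/\omega-2(1-\pi)\beta,$$
so $\pi\ge\omega/4$. Each of these candidates is deleted unless it is misjudged. Thus a null step deletes at least a fraction $\omega/8$ of $U$, and $K_0$ consecutive null steps empty it. It follows that the algorithm stops with $U=\emptyset$.

If the final center were not stationary, its marked candidate would always have $\hat S\le-5\beta$ and would never be deleted. So the output is stationary.

There are at most $K(3N+1)\le P^CM$ calls, and $b^2\le C\ln P$. By (12),
$$\ln M\le\frac{nt^2}{2r^2}+\frac{bt\sqrt n}r.\tag{15}$$
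Since $2t=(\sigma/\varepsilon_1-\varepsilon_1/(2\rho))_+$, the first term equals $\mathcal E(\varepsilon_1)/(1-\eta/2)^2$. This is at most $\mathcal E_-$, because $\varepsilon^2\mathcal E(\varepsilon)$ is nonincreasing in $\varepsilon$ and $1-\eta\le(1-\eta/2)^2$. The second term is then at most $b\sqrt{2\mathcal E_-}$. $\square$

If the exact constant in the exponent is not required, the restriction on $\sigma$ need not involve $L$.

**Theorem 2.** *Let $\varepsilon\le L$.*

*(i) If $\sigma\le2^{-11}\eta^2\delta\varepsilon$ and $(1-\eta)\varepsilon\ge\sqrt{2\rho\sigma}$, then $Q\le P^C$.*

*(ii) If $\sigma\le\delta\varepsilon/16$, then $Q\le P^C\exp\big(Cn\sigma^2/(\delta\varepsilon)^2\big)$ for every $\rho$.*

**Proof.** (i) Here $t=0$ and $M=1$. The path (9) does not depend on the $w_i$, so the second term on the left of (13) is absent. Lemma 2 therefore holds with $J=\lceil96/\eta\rceil$. With this $J$, the present assumption gives (8). The remaining arguments are unchanged.

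(ii) Take $r=\delta/2$, $t=8\sigma/\varepsilon\le r$, and an $\varepsilon/(8G)$-net. Define $\Psi,r_1,M$ as before, now with $b^2=2\ln(2H/\sigma)$. At a center $x$, call the oracle at points $x+Z$. Average $M\mathbf 1\{\|Z-tu\|\le r\}(v-v_0)$ for each $u$ in the net and for $u=0$.

Each term is bounded by $MH$. By (14), its conditional mean differs from $\Psi(x+tu)-v_0$ by a number in $[-3\sigma/2,\sigma/2]$. Use $P^CM^2$ calls per center. By the Azuma–Hoeffding inequality and a union bound, with probability at least $2/3$ all sampling errors at the first $\lceil1+(\Delta+G\delta)/\sigma\rceil$ centers are at most $\sigma/2$. Then every difference $\Psi(x+tu)-\Psi(x)$ is known within $3\sigma$.

If some estimated difference is at most $-4\sigma$, move to $x+tu$, which decreases $\Psi$ by at least $\sigma$. Otherwise stop. At a nonstationary center, (4) gives a net point whose true difference is at most $-7\sigma$. So the method stops at a stationary point within the stated number of centers. Finally, (15) gives $\ln M\le nt^2/r^2+b^2/2$. $\square$

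For errors below $\delta\varepsilon/\sqrt n$, treating $f$ and $h$ separately removes the dimension from the count.

**Theorem 3.** *Let $\varepsilon\le L$, $n\ge2\ln(132L/\varepsilon)$ and $\sigma\le\delta\varepsilon/(528\sqrt n)$. Then, for every $\rho$,*
$$Q\le C(L/\varepsilon)^C\big(1+\Delta/(\delta\varepsilon)\big).$$
*This is attained with arithmetic polynomial in $n$, $L/\varepsilon$ and $\Delta/(\delta\varepsilon)$.*

**Proof.** Put $\varepsilon_0=\varepsilon/33$ and $s=\delta/(4\sqrt n)$, so that $\sigma\le s\varepsilon_0/4$. Let $Z\sim\mathcal N(0,s^2I)$, $F(x)=\mathbb Ef(x+Z)$ and $\Phi(x)=\mathbb E\psi(x+Z)$. We first estimate $\nabla\Phi(x)$.

*Finding a subspace.* Call the oracle at independent points $x+Z_1,\dots,x+Z_k$. Let $\xi_i$ be the component of $\nabla F(x)$ orthogonal to the first $i$ returned vectors $g_y$.

Suppose $\|\xi_i\|>\varepsilon_0$, and put $u=\xi_i/\|\xi_i\|$ and $A=\{z:\langle\nabla f(x+z),u\rangle\ge\varepsilon_0/2\}$. Since $\langle\nabla F(x),u\rangle>\varepsilon_0$, we have $\Pr\{Z\in A\}\ge\varepsilon_0/(2L)$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
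$$\Pr\{Z-su\in A\}\ge e^{-1}\Pr\{Z\in A\}^2.$$
If $Z_{i+1}-su\in A$ and $y=x+Z_{i+1}$, then (6) and convexity give
$$s\langle g_y,u\rangle\ge f(y)-f(y-su)-\sigma\ge s\varepsilon_0/4.$$
In that case $\|\xi_{i+1}\|^2\le\|\xi_i\|^2-\varepsilon_0^4/(16L^2)$. The norms $\|\xi_i\|$ are nonincreasing and at most $L$. Summing the expected decreases yields $\Pr\{\|\xi_k\|>\varepsilon_0\}\le64e(L/\varepsilon_0)^6/k$. For $k=\lceil200(L/\varepsilon_0)^7\rceil$, we obtain $\mathbb E\|\xi_k\|\le2\varepsilon_0$.

*Using values in the subspace.* Let $\Pi$ project onto the span of the $k$ returned vectors, and put $Z'=Z-2\Pi Z$. By Gaussian integration by parts, $(f_{x+Z}-f_{x+Z'})\Pi Z/(2s^2)$ would have mean $\Pi\nabla F(x)$ if the values were exact. Its conditional bias along any unit vector $u$ is at most $\sigma\,\mathbb E|\langle\Pi Z,u\rangle|/(2s^2)\le\varepsilon_0/8$. Its second moment is at most $Ck^2L^2$. So an average of $Ck^2L^2/\varepsilon_0^2$ such terms has expected error at most $\varepsilon_0$.

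Add an average of $\lceil L^2/\varepsilon_0^2\rceil$ gradients $\nabla h(x+Z)$, and project the sum onto $B(0,G)$. The result estimates $\nabla\Phi(x)$ with expected error at most $4\varepsilon_0$.

*Outer iteration.* We use the conversion of [9]. An epoch has $T=\lceil G^2/\varepsilon_0^2\rceil$ steps $x_{i+1}=x_i+d_i$, with $\|d_i\|\le D:=\delta/(2T)$. The gradient is estimated at a uniform point $z_i$ of $[x_i,x_{i+1}]$. The $d_i$ are chosen by projected online gradient descent on these estimates, whose regret is at most $DG\sqrt T$.

Let $\bar g=\frac1T\sum_i\nabla\Phi(z_i)$. Comparing with $-D\bar g/\|\bar g\|$ (or with $0$ if $\bar g=0$) gives
$$\mathbb E[\Phi(x_T)-\Phi(x_0)]=\mathbb E\sum_i\langle\nabla\Phi(z_i),d_i\rangle\le\tfrac\delta2\big(9\varepsilon_0-\mathbb E\|\bar g\|\big).$$
Starting from the origin, run $\lceil2(\Delta+G\delta)/(\delta\varepsilon_0)\rceil$ consecutive epochs. Return the starting point $x_0$ of a uniformly random one. For that epoch, $\mathbb E\|\bar g\|\le10\varepsilon_0$.

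Since $\Pr\{\|Z\|>\delta/2\}\le e^{-n/2}$, the vector $\bar g$ is within $2Ge^{-n/2}\le\varepsilon_0$ of $\partial_\delta\psi(x_0)$. Thus $\mathbb E\operatorname{dist}(0,\partial_\delta\psi(x_0))\le\varepsilon/3$, and Markov's inequality completes the proof. $\square$

## 5. Lower Bound and Attainable Accuracy

### 5.1. A Family of Hard Problems

**Assumption 2.** $\min\{L,\Delta/\delta\}\ge2^8\eta^{-3/2}\varepsilon$ and $\sigma\le2^{-14}\eta^3\delta\varepsilon$.

Suppose that Assumption 2 holds, $\rho<\infty$ and $\mathcal E_+>0$. With $\varepsilon_+=(1+\eta)\varepsilon$, set
$$\kappa=\frac1{2\delta}\Big(\frac\sigma{\varepsilon_+}-\frac{\varepsilon_+}{2\rho}\Big),\quad\gamma=\frac\eta6,\quad\zeta=\gamma^{3/2},\quad\Lambda=\frac{4\varepsilon}\zeta,$$
$$\varepsilon'=(1+3\gamma)\varepsilon,\quad\rho'=\frac\rho{(1+\gamma)^2},\quad R_0=(1+\gamma)\delta,\quad R=(1+2\gamma)\delta,\quad\tau=\kappa R.$$
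Then $n\kappa^2/2=\mathcal E_+$. From $(1+2\gamma)(1+3\gamma)\le1+\eta$ we get
$$2\tau\varepsilon'+\frac{\varepsilon'^2}{2\rho'}\le2\kappa\delta\varepsilon_++\frac{\varepsilon_+^2}{2\rho}=\sigma.\tag{16}$$
In particular, $\rho'\ge\varepsilon^2/(2\sigma)$. Assumption 2 gives $\sigma\le\zeta^2\delta\varepsilon/64$, and therefore
$$\kappa\le\zeta/8\le\gamma,\qquad \rho'\delta\zeta/4\ge2\Lambda.\tag{17}$$

Define two nonincreasing functions of one variable:
$$\chi(\xi)=\int_\xi^\infty\big(\varepsilon'-\rho'(s-\tau)_+\big)_+\,ds,\qquad\phi(\xi)=-\int_{-\infty}^{\min\{\xi,2\delta\}}\min\{\rho's_+,2\Lambda\}\,ds.$$
For a unit vector $w$, put $\ell(y)=\langle w,y\rangle-\kappa\max\{R,\|y\|\}$ and
$$f(y)=\max\{\chi(\langle w,y\rangle),\ \Lambda(\|y\|-R_0)\},\qquad h(y)=\phi(\ell(y)).\tag{18}$$
Near the origin, $f$ supplies descent along $w$ until its error allowance is spent, and then $h$ takes over. Let
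$$\mathcal C_w=\{y:|\langle w,y\rangle|\le\kappa\|y\|\},\qquad f_0(y)=\Lambda(\|y\|-R_0)_+ .$$

**Lemma 4.** *The pair (18) is an instance. At points of $\mathcal C_w$, exact answers for the pair $(f_0,0)$ are admissible answers for $(f,h)$.*

**Proof.** The function $\chi$ is convex, nonnegative and $\varepsilon'$-Lipschitz, and $\chi(-\tau)\le\sigma$ by (16). Hence $f$ is convex and $\Lambda$-Lipschitz, and $f\ge f_0$.

The function $\ell$ is concave and $(1+\kappa)$-Lipschitz, and $\phi(\xi)+\rho'\xi^2/2$ is convex. Let $\alpha\le0$ be a subgradient of $\phi$ at $\ell(y)$, and let $p$ be a supergradient of $\ell$ at $y$. Then
$$h(z)-h(y)\ge\alpha(\ell(z)-\ell(y))-\tfrac{\rho'}2(\ell(z)-\ell(y))^2\ge\alpha\langle p,z-y\rangle-\tfrac\rho2\|z-y\|^2 .$$
So $h+\frac\rho2\|\cdot\|^2$ is convex. The Lipschitz constant of $h$ is at most $3\Lambda\le L$. Moreover $\psi(0)\le\sigma$ and $\psi\ge-4\Lambda\delta$, so the initial gap is at most $17\delta\varepsilon/\zeta\le\Delta$.

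If $y\in\mathcal C_w$, then $\ell(y)\le0$, so $h(y)=0$ and $\nabla h(y)=0$. Also
$$\chi(\langle w,y\rangle)\le\chi(-\tau)+\varepsilon'\kappa(\|y\|-R)_+\le\sigma+f_0(y).$$
Thus $f(y)\le f_0(y)+\sigma$. Together with $f\ge f_0$, this gives (6). $\square$

**Lemma 5.** *No point of $\mathcal C_w$ is stationary for (18).*

**Proof.** Write $\hat y=y/\|y\|$, with $\hat0=0$. Let $x\in\mathcal C_w$ and $u=w-\gamma\hat x$. Then $\|u\|\le1+\gamma$ and $\langle w,u\rangle\ge1-\gamma$. It suffices to prove that $\langle g,u\rangle<-(1+\gamma)\varepsilon$ for all $y\in B(x,\delta)$ and $g\in\partial\psi(y)$.

We have $\ell(y)\le(1+\kappa)\delta<2\delta$, so $\phi$ is continuously differentiable near $\ell(y)$. Put $\lambda=\min\{\rho'\ell(y)_+,2\Lambda\}$. Every subgradient of $h$ at $y$ has the form $-\lambda(w-\kappa'\hat y)$ with $0\le\kappa'\le\kappa$, and $\kappa'=0$ if $\|y\|<R$. By the sum and maximum rules, it is enough to treat the sum $g$ of such a vector and the gradient of an active branch of $f$.

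*The first branch is active.* If $\|y\|\ge R$, then
$$\chi(\langle w,y\rangle)\le\sigma+\varepsilon'\|y\|\le3\varepsilon\|y\|<\tfrac12\Lambda\gamma\|y\|\le\Lambda(\|y\|-R_0),$$
which is impossible. So $\|y\|<R$ and $\ell(y)=\langle w,y\rangle-\tau$. Hence
$$g=-\big[(\varepsilon'-\rho'\ell(y)_+)_++\lambda\big]w.$$
The bracket is at least $\varepsilon'$. Thus $\langle g,u\rangle\le-(1-\gamma)\varepsilon'<-(1+\gamma)\varepsilon$.

*The second branch is active.* Now $\|y\|\ge R_0$ and $g=(\Lambda+\lambda\kappa')\hat y-\lambda w$. Since $\|x-y\|\le\delta$,
$$\langle\hat y,\hat x\rangle\ge\sqrt{1-\delta^2/R_0^2}\ge\sqrt\gamma .$$
If $\langle\hat y,w\rangle\le\zeta/2$, then $\langle\hat y,u\rangle\le-\zeta/2$, and so $\langle g,u\rangle\le-\Lambda\zeta/2=-2\varepsilon$.

Otherwise, (17) gives $\ell(y)\ge(\zeta/2-2\kappa)\|y\|\ge\delta\zeta/4$, and hence $\lambda=2\Lambda$. As $\langle\hat y,u\rangle\le1$,
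$$\langle g,u\rangle\le\Lambda(1+2\kappa)-2\Lambda(1-\gamma)\le-\Lambda/2\le-2\varepsilon.\qquad\square$$

**Theorem 4.** *Let Assumption 2 hold and let $\rho\in(0,\infty]$. Then*
$$Q\ge\tfrac13e^{\mathcal E_+}-1.$$
*This remains true for oracles whose answers depend only on the query point.*

**Proof.** The case $\mathcal E_+=0$ is trivial, and the case $\rho=\infty$ follows by monotonicity on letting $\rho\to\infty$. Otherwise, draw $w$ uniformly from the unit sphere and use (18). Answer as for $(f_0,0)$ on $\mathcal C_w$, with a fixed choice of subgradients, and answer exactly elsewhere. This oracle is admissible by Lemma 4.

Fix the random seed of a method making at most $T$ calls. Its run on $(f_0,0)$ determines at most $T+1$ points, counting the output, none of which depends on $w$. By (5), they all lie in $\mathcal C_w$ except with probability at most $2(T+1)e^{-\mathcal E_+}$. When they do, the run on (18) is identical, and by Lemma 5 it fails.

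Averaging over the seed, a success probability of $2/3$ for every $w$ requires $2(T+1)e^{-\mathcal E_+}\ge2/3$. $\square$

### 5.2. The Effect of Noise on Accuracy

**Corollary 1.** *Consider a sequence of parameters along which*
$$\frac{\min\{L,\Delta/\delta\}}\varepsilon\to\infty,\quad\frac{\sigma L^2}{\delta\varepsilon^3}\to0,\quad\liminf\frac{2\rho\sigma}{\varepsilon^2}>1,\quad\frac{\mathcal E(\varepsilon)}{\ln\big(nL(\Delta+L\delta)/(\varepsilon\sigma)\big)}\to\infty .$$
*Then $\ln Q=(1+o(1))\,\mathcal E(\varepsilon)$.*

**Proof.** For each fixed $\eta$, Assumptions 1 and 2 eventually hold. The third condition gives $\mathcal E_\pm/\mathcal E(\varepsilon)=1+O(\eta)$. The fourth makes the terms containing $P$ negligible. Apply Theorems 1 and 4, and let $\eta\to0$. $\square$

Given the first three conditions, the fourth holds whenever $n$ grows fast enough. Solved for $\sigma$, the conclusion reads
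$$\sigma=\frac{\varepsilon^2}{2\rho}+(1+o(1))\,\delta\varepsilon\sqrt{\frac{8\ln Q}{n}} .\tag{19}$$
Theorem 1 uses only the summed information (7), whereas Theorem 4 allows separate answers for $f$ and $h$. So separating the two oracles does not change this exponent.

**Corollary 2.** *Fix $\eta,L,\Delta,\rho,\sigma,\delta,\varepsilon$ satisfying Assumption 2, and let $n\to\infty$. If $(1-\eta)\varepsilon\ge\sqrt{2\rho\sigma}$, then $Q\le n^{O(1)}$. If $(1+\eta)\varepsilon<\sqrt{2\rho\sigma}$, then $Q=e^{\Theta(n)}$.*

**Proof.** The first claim is Theorem 2(i). The second follows from Theorems 2(ii) and 4. $\square$

**Corollary 3.** *Let $\rho=\infty$, fix $L,\Delta,\delta,\varepsilon$ with $\min\{L,\Delta/\delta\}\ge2^{10}\varepsilon$, and let $\sigma$ depend on $n\to\infty$. Then $Q\le n^{O(1)}$ if and only if $\sigma=O(\delta\varepsilon\sqrt{(\ln n)/n})$. Moreover, $Q$ stays bounded if $\sigma\sqrt n\le\delta\varepsilon/528$, and $Q\to\infty$ if $\sigma\sqrt n\to\infty$.*

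**Proof.** Take $\eta=1/2$. For the polynomial bound, increase $\sigma$ to a constant multiple of $\delta\varepsilon\sqrt{(\ln n)/n}$ and use Theorem 2(ii). Boundedness is Theorem 3. For both lower bounds, apply Theorem 4 with the error $\min\{\sigma,2^{-17}\delta\varepsilon\}$. $\square$

## 6. Conclusions

In the regime of Corollary 1, formula (19) splits the tolerable oracle error for problem (1) into two parts. The term $\varepsilon^2/(2\rho)$ is what convexification provides. The second term is all that further calls and randomization can add, and it vanishes in high dimension unless the number of calls is exponential.

Two questions remain open. For $\sigma$ between the orders $\delta\varepsilon^3/L^2$ and $\delta\varepsilon$, we have not determined the constant in the exponent. We also do not know whether the exact exponent can be attained with arithmetic polynomial in $n$ and in the number of calls.
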